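# Optimality Sets for Likelihood-Ratio Fusion in Balanced Binary Relay Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sensors the locally optimal likelihood-ratio (LR) rule is also globally optimal in a balanced binary relay tree. The tree has even height, one-bit messages, equal priors, and $N$ identical, conditionally independent binary sensors. We show that there is a closed, nowhere dense set of sensor error pairs, of positive area, on which the LR rule has two properties at every even height. It is optimal among strategies that use one AND or OR rule per level, and it is within a factor $3/(2\sqrt2)<1.061$ of the best node-dependent strategy. On an open dense set of error pairs, its error probability instead exceeds the optimum by a factor $2^{\Omega(\sqrt N)}$. Both statements remain true within the family of symmetric sensors, with length in place of area. The optimality result is proved for highly reliable sensors. We also give asymptotically crummy sensors for which the error probability tends to $1/2$ under the LR rule and to $0$ under the best strategy.

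## I. Introduction

A decentralized detection network compresses its measurements before they reach the fusion center [1]. The best rule for one node depends on the rules of all the others, so optimal strategies are rarely known. A common substitute is to let each node minimize its own error probability with an LR test.

In parallel networks and in trees of bounded height, the error probability decays exponentially and optimal exponents are available [2], [3]. The balanced binary relay tree has unbounded height. Gubner, Chong, and Scharf [4] proved that the LR rule drives its error probability to zero. Zhang, Pezeshki, Moran, Howard, and Chong [5] described the underlying dynamic system through invariant regions and found the decay $2^{-\Theta(\sqrt N)}$.

Two papers compare the LR rule with other strategies. Kanoria and Montanari [6] give a subexponential lower bound for arbitrary one-bit rules on regular trees. Bounds on the order of the log error, which for AND/OR networks go back to Moore and Shannon [8], leave a factor $2^{\Theta(\sqrt N)}$ undetermined. The closest work is [7], which considers one rule per level. It reports that the LR rule is optimal at height two, gives a counterexample at height three, and states a $(1-e^{-1})$ guarantee for the *reduction* in error probability. Such a guarantee does not control the ratio of two small error probabilities. Node-dependent rules are left open there.

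We study the *set of sensors* for which the LR rule is optimal. The answer depends on how close the two error probabilities come to a tie as they move up the tree. In a strip around the diagonal, their log ratio roughly follows a doubling map. For reliable sensors in this strip, if the trajectory avoids a sequence of very thin windows around the tie, no strategy improves on the LR rule by more than a factor $1.061$ at any even height. A single sufficiently close miss of a tie costs a factor exponential in $\sqrt N$. The sensors that suffer a close miss are dense, but the windows have small total measure.

Section II defines the strategies, and Section III studies the dynamics in the strip. Section IV rounds an arbitrary good strategy to one with a single rule per level and derives the optimality criterion. Section V determines the size of the two sets of sensors and treats crummy sensors. Section VI concludes.

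## II. Problem Formulation

The hypotheses $H_0$ and $H_1$ are equally likely. The leaves are conditionally independent binary sensors whose Type I and Type II error probabilities form the pair
$$(\alpha_0,\beta_0)\in\Delta:=\{(\alpha,\beta):\alpha,\beta>0,\ \alpha+\beta<1\}.$$
Throughout, $N=4^n$ with $n\ge1$, and $\log$ is to base two. A *strategy* assigns to each non-leaf node a rule, possibly with independent randomization, that maps two bits to one. Its *error* is $\alpha+\beta$ at the root, which is twice the total error probability.

Let $g(x)=2x-x^2$. When both children have the pair $(\alpha,\beta)$, the OR and AND rules produce
$$\mathsf O(\alpha,\beta)=(g(\alpha),\beta^2),\qquad \mathsf A(\alpha,\beta)=(\alpha^2,g(\beta)).$$
A *word* in the letters $\mathsf A,\mathsf O$, read from the leaves upward, specifies one rule per level. The LR rule applies $\mathsf O$ if $\alpha\le\beta$ and $\mathsf A$ otherwise. We denote this map by $f$ and its trajectory by $(\alpha_k,\beta_k)$.

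Let $P_N$ be the error of the LR rule, $P_N^{\rm w}$ the least error of a word, and $P_N^*$ the least error of any strategy. Define
$$\mathcal G=\Big\{(\alpha_0,\beta_0):\ P_N=P_N^{\rm w}\le \tfrac{3}{2\sqrt2}\,P_N^*\ \text{ for all } n\Big\},$$
$$\mathcal B=\Big\{(\alpha_0,\beta_0):\ \liminf_{n\to\infty}N^{-1/2}\log (P_N/P_N^{\rm w})>0\Big\}.$$
These sets are disjoint. Our questions are the following.

- Is $\mathcal G$ nonempty, and how large is it?
- How large is $\mathcal B$?
- Can the LR rule fail completely where another strategy succeeds?

We use two facts from [4] and [5, Section III and Proposition 5]. First, $\alpha_k+\beta_k$ is nonincreasing and tends to $0$. Second, every trajectory in $\Delta$ enters and then stays in
$$R=\Big\{(\alpha,\beta)\in\Delta:\ \max(\alpha,\beta)\le g\big(\sqrt{\min(\alpha,\beta)}\big)\Big\}.$$

The sorted pair $(\min,\max)$ evolves continuously under $f$, so $P_N$ is continuous and symmetric in $(\alpha_0,\beta_0)$. Hence $\mathcal B$ is symmetric about the diagonal. Also, $f^{2k}(z)\in\mathcal B$ implies $z\in\mathcal B$.

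A *formula* is a binary tree of AND and OR gates whose leaves are distinct sensors. The following reduction is standard (see [6, Lemma 3.4]); Appendix A includes a proof.

*Proposition 1:* The error $P_N^*$ is attained by a formula of depth at most $2n$.

Thus $P_N^*$ and $P_N^{\rm w}$ are minima of finitely many polynomials, and $\mathcal G$ is closed in $\Delta$.

## III. Evolution of Error Probabilities

We call $\mathsf{OA}$ and $\mathsf{AO}$ *blocks*. With $p(x)=g(x)^2$ and $q(x)=g(x^2)$, they send $(\alpha,\beta)$ to $(p(\alpha),q(\beta))$ and $(q(\alpha),p(\beta))$, respectively. On $(0,1)$ we have $q<p\le4x^2$ and $0\le p',q'\le 8x$, and
$$g(q(x))-p(x)=x^3(1-x)^2(4+x-2x^2-x^3)>0.\tag{1}$$

Consider the strip
$$T=\{(\alpha,\beta)\in\Delta:\ \beta\le g(\alpha),\ \alpha\le g(\beta)\}.$$
It contains all symmetric sensors and lies between the two halves of the invariant region $S$ of [5]. Along the LR trajectory, put
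$$d_m=\log(\beta_{2m}/\alpha_{2m}),\qquad \nu_m=\min(\alpha_{2m},\beta_{2m}),\qquad \mu_m=\max(\alpha_{2m},\beta_{2m}).$$

*Proposition 2:* Let $(\alpha_0,\beta_0)\in T$. Then for all $m\ge0$ we have $(\alpha_{2m},\beta_{2m})\in T$, $|d_m|\le1$, and $\mu_{m+1}\le4\mu_m^2$. The LR word consists of blocks, and block $m$ is $\mathsf{OA}$ if $d_m\ge0$ and $\mathsf{AO}$ otherwise.

*Proof:* Let $\alpha\le\beta\le g(\alpha)$; the other case is symmetric. The first letter is $\mathsf O$. Since $g(\alpha)>\beta^2$, the second is $\mathsf A$. The inequality $q(\beta)\le g(p(\alpha))$ is equivalent to $\beta\le g(\alpha)$, and (1) gives $p(\alpha)\le p(\beta)\le g(q(\beta))$. So the new pair is in $T$. The remaining claims follow from $g(x)\le2x$. ∎

Define $\phi(x)=-2\log(1-x/2)$ and $\psi(x)=-\log(1-x^2/2)$. Let $s=(s_k)$ be a sequence of maps from $\{p,q\}$, and let $x_{k+1}=s_k(x_k)$. Then
$$2^{-m}\log x_m^{-1}=\log x_0^{-1}+\sum_{k<m}2^{-k-1}\chi_k(x_k),\tag{2}$$
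where $\chi_k=\phi-2$ if $s_k=p$ and $\chi_k=\psi-1$ if $s_k=q$. On $[0,0.01]$,
$$1.44\le\phi'\le1.45,\qquad 0\le\psi'\le0.02,\qquad 0\le p',q'\le0.08.\tag{3}$$
For $x_0\le0.01$ we therefore have $0\le dx_k/dx_0\le0.08^k$, and the terms with $k\ge1$ in (2) have total derivative in $[0,0.04]$.

Let $\Gamma_s(x_0)$ be the limit of (2), which is the usual escape-rate function of polynomial dynamics. On $(0,0.01]$ it is positive and strictly decreasing. It is also real-analytic there, because $p$ and $q$ map the complex disc $|x|\le0.02$ into itself and the series converges uniformly on that disc.

*Proposition 3:* Let $w$ consist of $m$ blocks. Let $d^w(\alpha,\beta)$ be the log ratio of Type II to Type I error after $w$ is applied to $(\alpha,\beta)\in(0,0.01]^2$. Then $\partial d^w/\partial\log\beta\ge2^{m-1}$. If $w$ begins with $\mathsf{OA}$, then also $\frac{d}{dx}d^w(x,x)\ge2^{m-1}$.

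*Proof:* Subtract the two instances of (2). After division by $2^m$, the first derivative is at least $1-\beta(\ln2)(1.45/2+0.04)>1/2$. On the diagonal the leading logarithms cancel, and the derivative divided by $2^m$ is at least $(1.44-0.02)/2-0.04>1/2$. ∎

*Proposition 4:* For $(\alpha_0,\beta_0)\in T$,
$$E(\alpha_0,\beta_0):=\lim_{n\to\infty}\frac{\log P_N^{-1}}{\sqrt N}=\frac12\log\frac1{8\alpha_0\beta_0}+\frac12Q(\alpha_0,\beta_0),$$
where $Q=\sum_{m\ge0}2^{-m-1}(\phi(\nu_m)+\psi(\mu_m))$. The function $Q$ is symmetric, and it is $1$-Lipschitz in the maximum norm on $T\cap(0,0.01]^2$.

*Proof:* Each LR block applies $p$ to the smaller error and $q$ to the larger. Add the two instances of (2) and use $|d_n|\le1$ to obtain the limit. Sorting does not increase distances in the maximum norm. By (3), each block therefore multiplies the distance between two sorted trajectories by at most $0.08$. The Lipschitz constant is at most $1.47\sum_m2^{-m-1}0.08^m<1$. ∎

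*Remark:* The constant $E$ differs from the value $\log(\alpha_0+\beta_0)^{-1}$ in Proposition 9 of the arXiv version of [5]. The iteration there omits the repeated squaring of the factors $a_i$. We do not use those iterated bounds.

## IV. Error Probability Bounds

In this section $(\alpha_0,\beta_0)\in T$ and $\lambda=\log\mu_0^{-1}$. For any pair we write $a=\log\alpha^{-1}$ and $b=\log\beta^{-1}$. Thus $a_0,b_0\le\lambda+1$ and $a_0+b_0\le2\lambda+1$.

The *scores* of a strategy are $X=2^{-n}a$ and $Y=2^{-n}b$, evaluated at the root. A strategy is *competitive* if its error is at most $P_N$. Proposition 2 gives $P_N\le(4\mu_0)^{2^n}$, so a competitive strategy has
$$X,Y\ge\lambda-2.\tag{4}$$

When a word is applied to a pair, we use a counter $i$ that increases at each $\mathsf A$ and a counter $j$ that increases at each $\mathsf O$. The quantities $2^{-i}a$ and $2^{-j}b$ then change only as follows:
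$$\mathsf O\text{ lowers }2^{-i}a\text{ by }2^{-i}\log(2-\alpha),\qquad \mathsf A\text{ lowers }2^{-j}b\text{ by }2^{-j}\log(2-\beta).\tag{5}$$
Note that $1-x\le\log(2-x)\le1$ on $[0,1]$.

### A. From node-dependent strategies to words

The next theorem replaces a formula by a word without lowering the sum of the scores. If the sum barely rises, then neither score falls by much.

**Theorem 1.** Let $\mu_0\le2^{-24}$, and let a competitive formula of depth at most $2n$ have scores $X,Y$. There are a number $\sigma\ge0$ and a word $w$, with $n$ letters of each kind, whose scores satisfy $X_w,Y_w>\lambda/2$ and
$$X_w+Y_w=X+Y+\sigma,\qquad X_w\ge X-7\sqrt\sigma,\qquad Y_w\ge Y-7\sqrt\sigma.$$
If the formula is given by a word, then $w$ can be taken to be that word, with $\sigma=0$.

*Proof:* We descend from the root to a leaf. At a node $v$, let $w(v)$ list the gates strictly above $v$, read upward. Let $X_v,Y_v$ be the values of $2^{-n}a,2^{-n}b$ after $w(v)$ is applied to the error pair of $v$. At the root they equal $X,Y$.

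Let $i$ and $j$ be $n$ minus the numbers of letters $\mathsf A$ and $\mathsf O$ in $w(v)$, respectively. The subformula at $v$ has depth at most $i+j$. Give $v$ the weight $u_v=2^{-j}$ if it is an AND gate and $u_v=2^{-i}$ if it is an OR gate.

*Step 1: Choosing a child.* We claim that every gate $v$ has a child at which the sum of the two scores is higher by some $\sigma_v\ge0$, while each score is lower by at most
$$\tfrac54\min\big(u_v,\,2\sqrt{u_v\sigma_v}\big).\tag{6}$$

By symmetry, let $v$ be an AND gate, and write $u=u_v$. In this step the subscripts $1,2$ refer to its children, ordered so that $a_1\ge a_2$. Let $\xi(a)$ and $\zeta(b)$ be the scores obtained by applying $\mathsf A$ and then $w(v)$ to $(2^{-a},2^{-b})$. Up to the factor $2^{-n}$, these functions are compositions of $t\mapsto2t$ and $t\mapsto t-\log(2-2^{-t})$. The latter map is convex with slope in $(0,1)$. Hence $\xi$ and $\zeta$ are convex and increasing, and $\zeta'\le u$.

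Child $c$ has scores $\xi(a_c),\zeta(b_c)$. The node $v$ has scores $\xi(\bar a),\zeta(\bar b)$, where
$$\bar a=\frac{a_1+a_2}2,\qquad 2^{-\bar b}=1-\sqrt{(1-\beta_1)(1-\beta_2)}\ge\frac{\beta_1+\beta_2}2.$$
Put $x_c=\xi(a_c)-\xi(\bar a)$ and $y_c=\zeta(b_c)-\zeta(\bar b)$. Then $x_1\ge0$, and convexity gives $x_2\ge-x_1$. If $y_1\ge0$, choose child 1.

Otherwise let $t=-y_1>0$ and $r=\bar b-b_1>0$, so that $t\le ur$. We have $0<\beta_2\le(2-2^r)2^{-\bar b}$, and hence $r<1$. Since $2^r(2-2^r)=1-(2^r-1)^2\le2^{-r^2\ln2}$, it follows that
$$b_2-\bar b\ge r+r^2/2.$$
The slope of $\zeta$ to the right of $\bar b$ is at least $t/r$. With $\theta=t^2/(4u)\le t/4$, this gives
$$y_2\ge t(1+r/2)\ge t+2\theta.$$
Choose child 1 if $x_1\ge t+\theta$, and child 2 otherwise. In both cases the sum rises by at least $\theta$, and each score falls by at most $t+\theta\le5t/4$. Since $t\le u$ and $t=2\sqrt{u\theta}$, this proves (6).

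*Step 2: Bounding the weights.* For every formula there are integers $i',j'\ge0$, with $i'+j'$ at most its depth, such that
$$a\le2^{i'}a_0,\qquad b\le2^{j'}b_0.\tag{7}$$
To see this, descend to the child $c$ with smaller Type I error at each AND gate, where $\alpha\ge\alpha_c^2$ and $\beta\ge\beta_c$. Make the symmetric choice at each OR gate. This is a form of the length and width argument of [8].

Return to the path of Step 1. Suppose that it has reached $v$ and that
$$X_v,Y_v>(\lambda+1)/2.\tag{8}$$
Apply (7) to the subformula at $v$. By (5), $X_v\le2^{i'-i}(\lambda+1)$, so $i'\ge i$. Likewise $j'\ge j$. Since the depth is at most $i+j$, we conclude that $i=i'\ge0$, $j=j'\ge0$, and the depth equals $i+j$.

Now apply $w(v)$ to the pair of $v$, starting the counters at $(i,j)$. The two quantities in (5) start at values at most $a_0,b_0$ and decrease to $X_v,Y_v$. By (8), every error probability met along the way is at most $2^{-\lambda/2}<1/7$. Let $U_v$ be the total weight of the gates above $v$. Since $X_v+Y_v\ge X+Y$, relations (4) and (5) give
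$$\tfrac67U_v\le a_0+b_0-(X_v+Y_v)\le5.$$
Thus $U_v\le6$.

If $v$ is a gate, then $u_v\le1$. By (4) and (6), both scores at the chosen child are at least $\lambda-2-\frac54\cdot7>(\lambda+1)/2$. Condition (8) holds at the root, so it holds along the whole path.

*Step 3: The word.* The path ends at a leaf $v$, where the depth is zero and so $i=j=0$. Take $w=w(v)$, and let $\sigma$ be the sum of the gains along the path. By (6) and the Cauchy–Schwarz inequality, each score has fallen by at most $\frac52\sqrt{6\sigma}\le7\sqrt\sigma$. If the formula is given by a word, siblings have equal pairs and the scores never change. ∎

### B. Comparison among words

For a word $v$ with $l$ letters of each kind, define
$$I(v)=\sum_{\text{letters }\mathsf O}2^{-\#\{\text{earlier letters }\mathsf A\}},\qquad J(v)=\sum_{\text{letters }\mathsf A}2^{-\#\{\text{earlier letters }\mathsf O\}}.$$
By (5), these are the losses in the two scores in the limit of small errors.

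*Proposition 5:*

(a) $I+J\ge3-3\cdot2^{-l}$, with equality if $v$ consists of blocks.

(b) If $v$ begins with $\mathsf{OO}$, then $I+J\ge3-3\cdot2^{-l}+1/4$.

(c) If $v$ begins with $\mathsf A$, then $2I+4J\ge9-8\cdot2^{-l}$.

*Proof:* Number the letters of each kind $0,\dots,l-1$. Let $C$ be the set of cells $(i,j)\in\{0,\dots,l-1\}^2$ for which $\mathsf O$ number $j$ precedes $\mathsf A$ number $i$. Summing geometric series gives
$$I=l2^{-l}+\sum_{(i,j)\in C}2^{-i-1},\qquad J=l2^{-l}+\sum_{(i,j)\notin C}2^{-j-1}.$$

For a word of blocks, $C$ contains every cell with $i>j$ and none with $i<j$. Each cell then makes the smaller of its two possible contributions to $I+J$. Block $k$ adds $(2^{-k},2^{-k-1})$ to $(I,J)$ if it is $\mathsf{OA}$, and the reverse if it is $\mathsf{AO}$. This proves (a).

In case (b), the cell $(0,1)$ contributes $1/2$ instead of $1/4$.

In case (c), the cell $(0,0)$ must lie outside $C$. The word $\mathsf{AO}(\mathsf{OA})^{l-1}$ minimizes the contribution of every other cell to $2I+4J$, and its value is $5+4\sum_{k=1}^{l-1}2^{-k}=9-8\cdot2^{-l}$. ∎

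**Theorem 2.** Let $(\alpha_0,\beta_0)\in T$ with $\mu_0\le2^{-40}$. Suppose that
$$|d_m|\ge\rho_m:=\mu_0^{2^m/8}\tag{9}$$
for all $m\ge0$, or that $\alpha_0=\beta_0$ and (9) holds for all $m\ge1$. Then $(\alpha_0,\beta_0)\in\mathcal G$.

*Proof:* Let $\Sigma$ be the sum of the two scores of the LR rule. Since $|d_n|\le1$,
$$P_N\le\tfrac3{\sqrt2}\,2^{-2^{n-1}\Sigma}.\tag{10}$$
We have $\alpha+\beta\ge2\sqrt{\alpha\beta}$ and $\alpha+\beta\ge3(\alpha\beta^2/4)^{1/3}$. Hence every competitive strategy satisfies
$$X+Y\ge\Sigma-2^{-n}\log\tfrac98,\qquad 2X+4Y\ge3\Sigma-2^{-n},\tag{11}$$
and the same holds with $X$ and $Y$ exchanged.

Consider a competitive formula that either is given by a word or has $X+Y>\Sigma$. Take $w$ and $\sigma$ from Theorem 1. If $\alpha_0=\beta_0$, exchanging AND and OR everywhere only exchanges the scores, so we may assume that $w$ begins with $\mathsf O$. We claim that $w$ is the LR word.

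Suppose instead that the two words first differ in block $m$. Let $v$ be the part of $w$ after level $2m$. It has $l=n-m$ letters of each kind. Assume $d_m\ge0$; the other case is the mirror image. The LR block is then $\mathsf{OA}$, so $v$ begins with $\mathsf{OO}$ or with $\mathsf A$.

Let $a,b$ be the values at level $2m$, so that $a-b=d_m$. While $v$ is applied, both counters are at least $m$, and the quantities in (5) stay above $\lambda/2$. All errors are therefore at most $\delta:=\mu_0^{2^{m-1}}=\rho_m^4$. By (5), and by Proposition 5(a) for the LR word,
$$2^mX_w\le a-(1-\delta)I(v),\qquad 2^mY_w\le b-(1-\delta)J(v),\qquad 2^m\Sigma\ge a+b-3+3\cdot2^{-l}.\tag{12}$$
Proposition 5(a) for $v$ now gives $X_w+Y_w\le\Sigma+3\delta2^{-m}$. Either $\sigma=0$ or $X+Y>\Sigma$, so in both cases
$$\sigma\le3\delta2^{-m}.\tag{13}$$

Suppose that $v$ begins with $\mathsf{OO}$. Then $m\le n-2$, and Proposition 5(b) and (12) give
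$$X+Y\le X_w+Y_w\le\Sigma-2^{-m}\big(\tfrac14-\tfrac{13}4\delta\big)\le\Sigma-2^{-n-1}.$$
This contradicts the first inequality in (11).

Suppose that $v$ begins with $\mathsf A$. Our normalization excludes the case $m=0$, $\alpha_0=\beta_0$, so $d_m\ge\rho_m$. Since $2a+4b=3(a+b)-d_m$, Proposition 5(c) and (12) give
$$2^m(2X_w+4Y_w-3\Sigma+2^{-n})\le-d_m+9\delta.$$
Theorem 1 gives $2X+4Y\le2X_w+4Y_w+14\sqrt\sigma$. Using (13),
$$2^m(2X+4Y-3\Sigma+2^{-n})\le-\rho_m+9\rho_m^4+25\cdot2^{m/2}\rho_m^2.$$
The right side is negative because $2^{m/2}\rho_m\le1/32$. This contradicts the second inequality in (11), and the claim follows.

Applying the claim to an optimal word gives $P_N^{\rm w}=P_N$. Now take an optimal formula. If it had $X+Y>\Sigma$, the claim would give $\Sigma=X+Y+\sigma>\Sigma$. Hence $X+Y\le\Sigma$, and (10) yields
$$P_N^*\ge2\cdot2^{-2^{n-1}\Sigma}\ge\tfrac{2\sqrt2}3P_N.\qquad∎$$

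## V. Asymptotic Rates

### A. Sensors for which the LR rule is optimal

We estimate the set where (9) fails by parameter exclusion, a standard method in dynamics.

**Theorem 3.**

(a) As $\varepsilon\to0$, the fraction of the area of $T\cap\{\alpha_0\le\varepsilon\}$ that lies outside $\mathcal G$ is $O(\varepsilon^{1/8})$.

(b) For $\varepsilon\le2^{-40}$, the set $\{x\in(0,\varepsilon]:(x,x)\notin\mathcal G\}$ has length at most $8\varepsilon^{1/(32\varepsilon)}$.

*Proof:* In $T$, the value $d_m$ equals $d^w$ for one of $2^m$ words of blocks. By Proposition 3, on a vertical section of $T\cap(0,0.01]^2$ parametrized by $\log\beta_0$,
$$\operatorname{length}\{|d_m|<\rho\}\le2^m\cdot2\rho/2^{m-1}=4\rho.\tag{14}$$
For $m\ge1$, the same bound holds on the diagonal parametrized by $x\le0.01$.

(a) Fix a small $\alpha_0$. Since $\mu_0\le2\alpha_0$, condition (9) fails on a set of values of $\log\beta_0$ of length at most $4\sum_m(2\alpha_0)^{2^m/8}=O(\alpha_0^{1/8})$. In the coordinate $\beta_0$ this set has length $O(\alpha_0^{9/8})$, while the section has length at least $\alpha_0$. Integrate over $\alpha_0$ and apply Theorem 2.

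(b) One block gives $|d_{m+1}|=\big|2|d_m|-1+\phi(\nu_m)-\psi(\mu_m)\big|$, and $|\phi(\nu_m)-\psi(\mu_m)|\le2\varepsilon$ by (3). As $d_0=0$, we obtain
$$1-|d_1|\le2\varepsilon,\qquad 1-|d_{m+1}|\le2(1-|d_m|)+2\varepsilon.$$
Thus $1-|d_m|\le2^{m+1}\varepsilon$ for $m\ge1$, and (9) holds whenever $2\le2^m\le1/(4\varepsilon)$. Summing (14) over the larger $m$, with $\rho=\varepsilon^{2^m/8}$, gives the bound. ∎

For almost all sensors in the strip, including unreliable ones, the optimality statement applies above some finite level.

*Corollary 1:* For almost every $(\alpha_0,\beta_0)\in T$, the pair $(\alpha_{2M},\beta_{2M})$ lies in $\mathcal G$ for all sufficiently large $M$.

*Proof:* Trajectories tend to the origin, and preimages of null sets under $f$ are null. So we may assume $\mu_0\le0.01$. By (14) and the Borel–Cantelli lemma, almost every pair has $|d_k|\ge2^{-k}$ for all large $k$. Since $\mu_M\le25^{-2^M}$, we have $\mu_M^{2^m/8}\le2^{-M-m}$ for all $m$ when $M$ is large. Apply Theorem 2 at level $2M$. ∎

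### B. Sensors for which the LR rule loses in the exponent

The *exponent* of a sequence of strategies is the limit of $N^{-1/2}\log(1/\text{error})$. By Proposition 4, the LR exponent in $T$ is governed mainly by the product of the two errors. The LR rule minimizes their sum, and near a tie the two criteria disagree.

*Proposition 6:* The open set $\Omega=\{0<\alpha<\beta<\alpha+\alpha^2/4,\ \beta<0.01\}$ is contained in $\mathcal B$.

*Proof:* We have $\Omega\subset T$. The LR block leads to $z=(p(\alpha),q(\beta))\in T$, and the other block leads to $z'=(q(\alpha),p(\beta))$. By (1),
$$p(\beta)-p(\alpha)\le2\beta\alpha^2\le3\alpha^3\le g(q(\alpha))-p(\alpha).$$
Also $q(\alpha)<p(\beta)$, so $z'\in T$. The mirror image of $z'$ is within $0.08(\beta-\alpha)$ of $z$. Proposition 4 and (3) give
$$2E(z')-2E(z)=(\phi-\psi)(\beta)-(\phi-\psi)(\alpha)+Q(z')-Q(z)\ge1.34(\beta-\alpha)>0.$$
Using the other block once, followed by the LR rule, therefore gives a larger exponent. ∎

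*Proposition 7:* Every pair in $(R\setminus T)\cap(0,0.01]^2$ belongs to $\mathcal B$.

*Proof:* By symmetry, assume $g(\alpha_0)<\beta_0\le g(\sqrt{\alpha_0})$. The first LR letter is $\mathsf O$, and $(\alpha_1,\beta_1)=(g(\alpha_0),\beta_0^2)$. Apply an infinite sequence of blocks to this pair, and let $\Gamma_{\rm I},\Gamma_{\rm II}$ be the limits of (2) for the two errors. The words made of $\mathsf O$, the first $n-1$ blocks, and a final $\mathsf A$ have exponent $\frac12\min(2\Gamma_{\rm I},\Gamma_{\rm II})$. With a final $\mathsf O$, the exponent is $\frac12\min(\Gamma_{\rm I},2\Gamma_{\rm II})$.

Changing block $k$ from $\mathsf{AO}$ to $\mathsf{OA}$ strictly increases $\Gamma_{\rm II}$, because $q<p$ and each $\Gamma_s$ is strictly decreasing. By (2), it changes $\Gamma_{\rm I}$ by $O(2^{-k})$. So if $\mathsf{AO}$ occurs infinitely often and $\Gamma_{\rm II}<2\Gamma_{\rm I}$, one late change and a final $\mathsf A$ give an exponent above $\Gamma_{\rm II}/2$. The mirror statement also holds.

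*Case 1: $\beta_0<\sqrt{\alpha_0}$.* The map $f$ sends the region $g(\alpha)<\beta<\sqrt\alpha$ into its mirror image and conversely, as in [5, Proposition 7]. The LR word is thus $\mathsf O(\mathsf{AO})^{n-1}\mathsf A$. For $s=(q,q,\dots)$,
$$\Gamma_{\rm II}=2\Gamma_s(\beta_0)<2\Gamma_s(g(\alpha_0))=2\Gamma_{\rm I}.$$
The LR exponent is $\Gamma_{\rm II}/2$, and the change above improves it.

*Case 2: $\beta_0\ge\sqrt{\alpha_0}$.* Here $\alpha_1\le g(\beta_1)$, and (1) gives $\beta_1\le p(\sqrt{\alpha_0})\le g(\alpha_1)$. Hence $(\alpha_1,\beta_1)\in T$. From level one, the LR rule follows a sequence of blocks with $\Gamma_{\rm I}=\Gamma_{\rm II}$. Its exponent is half this common value, whichever letter comes last. One of the two blocks occurs infinitely often, so the change above or its mirror image improves the exponent. ∎

**Theorem 4.** The set $\mathcal B$ contains an open dense subset of $\Delta$. The set $\{x:(x,x)\in\mathcal B\}$ contains an open dense subset of $(0,1/2)$.

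*Proof:* Let $V\subset\Delta$ be nonempty and open. The sets on which $f^{2k}$ takes values in $R\cap\{\alpha+\beta\le0.01\}$ are closed and cover $\Delta$. By Baire's theorem, one of them contains a nonempty open subset of $V$.

Both $\mathsf A$ and $\mathsf O$ are homeomorphisms of $\Delta$. We can therefore shrink this subset until its first $2k$ LR letters are constant. Then $f^{2k}$ maps it homeomorphically onto an open set $W\subset R\cap\{\alpha+\beta\le0.01\}$. It suffices to find a nonempty open subset of $W\cap\mathcal B$.

If $W\not\subset T$, Proposition 7 shows that $W\setminus T$ is such a set. Otherwise, take an open vertical segment in $W$ as a set of initial pairs. If no $d_m$ vanished on it, the LR word would be constant along it. Proposition 3 would then contradict $|d_m|\le1$ for large $m$.

Let $m$ be the least index for which $d_m$ has a zero on the segment. The first $m$ blocks are constant near the segment, and $d_m$ is strictly increasing along it. So $f^{2m}$ maps a point just above the zero, together with a neighborhood of that point, into $\Omega$. Proposition 6 proves the first statement.

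For the second statement, let $H\subset(0,1/2)$ be an open interval. For a word $w$ of blocks beginning with $\mathsf{OA}$, the function $d^w(x,x)$ is real-analytic on $(0,1)$. It is nonconstant by Proposition 3, so its zeros are isolated. We may thus choose $k\ge1$ and shrink $H$ so that $\mu_k<0.01$ and the first $k$ blocks are constant on $H$.

Suppose that some $d_m$ with $m\ge k$ vanishes in $H$, and take the least such $m$. The zero is isolated, so $f^{2m}$ maps an adjacent interval into $\Omega$ or its mirror image. That interval lies in $\mathcal B$.

It remains to exclude the case in which no such $d_m$ vanishes. The whole LR word is then constant on $H$. Let $w_m$ be its first $m$ blocks, and put
$$D(x)=\lim_{m\to\infty}2^{-m}d^{w_m}(x,x),\qquad 0<x<\sup H.$$
The word $w_k$ sends $(x,x)$ to a pair $(\pi_1(x),\pi_2(x))$ of increasing polynomials, both below $0.01$ on this interval. Hence $D=2^{-k}(\Gamma_s\circ\pi_1-\Gamma_{s'}\circ\pi_2)$ for two sequences $s,s'$, and $D$ is real-analytic. It vanishes on $H$ because $|d_m|\le1$ there, so it vanishes identically. But Proposition 3 gives $D(y)-D(x)\ge(y-x)/2$ for small $0<x<y$, a contradiction. ∎

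Theorems 3 and 4 together give the main conclusion.

*Corollary 2:* The set $\mathcal G$ is closed and nowhere dense in $\Delta$, and it has positive area. The set $\{x:(x,x)\in\mathcal G\}$ is closed and nowhere dense in $(0,1/2)$, and it has positive length.

### C. Crummy sensors

For fixed sensors the LR error still tends to zero, even in $\mathcal B$. When the sensors deteriorate with $N$, the choice of strategy can decide whether the tree learns at all.

**Theorem 5.** Let $\alpha_0=\beta_0=(1-\eta_N)/2$ with $\eta_N=N^{-0.305}$. Then $P_N\to1$ and $P_N^*\to0$.

Appendix B contains the proof. The successful strategy is Valiant's amplifier [9], whose optimality among monotone formulas was shown by Boppana [10]. The new part is the failure of the LR rule. In particular, the condition $\eta_N\sqrt N\to\infty$ in Proposition 10 of the arXiv version of [5] is not sufficient for $P_N\to0$.

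## VI. Conclusion

On a set of sensors of positive measure, the LR rule is the best AND/OR word at every even height and is within $6.1\%$ of the best strategy of any kind. Arbitrarily close to each such sensor are others for which it loses a factor exponential in $\sqrt N$. No measurement of the sensors with finite precision can therefore certify optimality at all even heights.

Several questions remain. We have not optimized the threshold $2^{-40}$, and we do not know how far $\mathcal G$ extends from the origin. We have not determined the best constant in place of $3/(2\sqrt2)$, or the optimal exponent on $\mathcal B$.

## Appendix A: Proof of Proposition 1

The error is affine in each node's rule, so some deterministic strategy is optimal. We modify it from the leaves upward. Suppose that each child of $v$ sends a constant or the output of a formula. Formulas are monotone and $\alpha_0<1-\beta_0$, so the likelihood ratio of the inputs of $v$ is nondecreasing in each nonconstant input.

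With the other rules fixed, the error has the form $c+c_0\mathbb P(v=1\mid H_0)+c_1\mathbb P(v=1\mid H_1)$. It is minimized by a threshold test on the likelihood ratio or by the complement of one. Such a test is AND, OR, a copy of one input, or a constant. A complement can be absorbed into the parent's rule. At the root, a constant or the complement of a formula has error at least one and is not optimal. ∎

## Appendix B: Proof of Theorem 5

Put $\eta=1-\alpha-\beta$ and $\delta=|\alpha-\beta|$. One LR level acts by
$$\eta\mapsto(1+\delta)\eta,\qquad \delta\mapsto\big|1-\tfrac12\big((1+\delta)^2+\eta^2\big)\big|.$$
Write the action of two levels as $\eta\mapsto M\eta$ and $\delta\mapsto K$, where $M$ and $K$ are continuous in $(\delta,\eta)$. For $\eta=0$ and $0\le\delta\le0.13$,
$$M=\tfrac32\big(1+\tfrac\delta3-\delta^2-\tfrac{\delta^3}3\big),\qquad K=\big|\tfrac18-\tfrac32\delta-r\big|,\qquad r=\tfrac{\delta^2}4-\tfrac{\delta^3}2-\tfrac{\delta^4}8\in[0,0.0043].$$
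Hence $K\le1/8$ and $K^2\le(\frac18-\frac32\delta)^2+0.0007$. Using $\ln(1+t)\le t$,
$$\ln\tfrac{2M}3+\tfrac89(K^2-\delta^2)\le\tfrac1{72}+\tfrac{\delta^2}9+0.00063<0.0165<\ln\tfrac{1.525}{1.5}.$$

By continuity there is $\bar\eta>0$ with the following property. If $\eta\le\bar\eta$ and $\delta\le0.13$, then two levels keep $\delta\le0.13$ and multiply $\eta e^{8\delta^2/9}$ by at most $1.525$. We start from $\delta=0$, and $1.526<4^{0.305}<1.527$. For large $n$, induction gives
$$1-P_N\le1.525^n\eta_N\le(1.525/1.526)^n\to0.$$

For the other strategy, let $x^*=(3-\sqrt5)/2$. This is the only fixed point of $p$ in $(0,1)$, and $p'(x^*)=6-2\sqrt5>1.5278$. Each node at level one first changes each incoming $1$ to $0$, independently, with probability $1-2x^*$. The probabilities of a $1$ under the two hypotheses become $x^*(1\mp\eta_N)$.

Now use the word $(\mathsf{OA})^n$, each block of which applies $p$ to both probabilities. In a fixed neighborhood of $x^*$, their distances from $x^*$ grow by a factor of at least $1.5275$ per block. Both leave this neighborhood within $(1-c)n+O(1)$ blocks, for some $c>0$. The remaining blocks drive them to $0$ and $1$, respectively, so $P_N^*\to0$. ∎
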